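# Weighted Matching in General Graphs Below the $m\sqrt n$ Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a Las Vegas algorithm that finds a maximum weight perfect matching of a general graph in expected time $O(mn^{0.479}\log^2(nN))$, where the graph has $n$ vertices, $m$ edges, and integer weights of magnitude at most $N$. The scaling algorithms of Gabow and Tarjan, of Duan, and of Duan, Pettie and Su have time bounds of at least $m\sqrt n$ per scale. For polynomially bounded weights we improve these bounds by a polynomial factor at every density, and obtain $O(n^{1.479})$ on sparse graphs. Apart from Edmonds' search and dynamic trees, the only subroutine is static maximum flow.

## 1 Introduction

A *matching* is a set of disjoint edges, and it is *perfect* if it covers every vertex. The maximum weight perfect matching problem (MWPM) asks for a perfect matching of greatest total weight. Dropping perfection gives maximum weight matching (MWM), and dropping the weights as well gives maximum cardinality matching (MCM).

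Edmonds [10] solved MWPM in polynomial time, and Gabow [12] implemented his algorithm in $O(mn+n^2\log n)$ time. For integer weights, Gabow and Tarjan [13] came within logarithmic factors of the $O(m\sqrt n)$ bound of Micali and Vazirani [16] for MCM. Duan [8] found a much simpler scaling algorithm with time $O((m+n\log n)\sqrt n\log(nN))$, which Duan, Pettie and Su [9] improved to $O(m\sqrt n\log(nN))$. Algebraic methods give $\tilde O(Nn^\omega)$ [7].

The neighboring problems now have much faster algorithms. Weighted bipartite matching takes almost linear time [4, 5]. Recent preprints solve MCM in general graphs in $m^{1+o(1)}$ time [17] and in $n^{2+o(1)}$ time [15]. These results do not carry over to MWPM. The known reductions from MWM make $N$ calls to MCM [14, 18], and enforcing perfection multiplies $N$ by $n$. As far as we know, no earlier MWPM algorithm runs in $O(n^{3/2-\epsilon})$ time on all sparse graphs, even with weights in $\{0,1\}$.

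**Our Result** We use a word RAM with words of $\Theta(\log(nN))$ bits.

**Theorem 1.1.** *Let $G$ be a simple graph without isolated vertices, with integer weights of magnitude at most $N$. A Las Vegas algorithm finds an MWPM of $G$, or reports that no perfect matching exists, in expected time*
$$mn^{11/23+o(1)}\log(nN)+O(mn^{0.28}\log^2(nN)).$$
*The same bound holds for MWM.*

By the linear-size reduction in [3], minimum $T$-joins with nonnegative integer weights, and hence Chinese postman tours, can be found in expected time $O(m^{1.479}\log^2(mN))$.

A scaling algorithm with $K$ free vertices needs about $n/K$ dual adjustments to halve $K$, and it normally examines the whole graph after each one. We examine it only once per $Q$ adjustments, for a polynomially large $Q$.

To do so, we spread the free vertices fractionally over the graph as *mass*, and move the dual of a blossom at a speed that increases with its mass per vertex. An edge whose ends have nearly equal speeds changes little in $Q$ adjustments, and scaling tolerates that error. When an edge whose ends have different speeds becomes tight, mass can move downhill across it. A convex energy bounds how often this happens. Maximum flow rebalances the mass between rounds, which keeps the small errors from accumulating.

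Two ideas in the outer loop are Duan's [8, 9]: dissolving the large blossoms while treating the small ones separately, and postponing the last free vertices of every scale. The *ledger*, a fractional assignment of inner vertices that leaves each blossom a margin proportional to its size, is adapted from the MCM algorithm of [17]. We use no theorem of that paper. Our local pushes resemble those of Awerbuch and Leighton [2], and Cook and Rohe [6] used unequal dual steps as a heuristic. The new ingredients are the use of mass to set dual speeds and the analysis of the resulting errors.

**Organization** Section 2 fixes notation and lists the known tools. Section 3.1 defines the duals, Section 3.2 describes the new search, and Section 3.3 gives the scaling procedure. Sections 3.4 and 3.5 prove correctness and the time bound.

## 2 Definitions and Basics

We negate the weights and minimize a cost $c$. We allow *half-edges*, which have one end. A matching may contain half-edges, and a half-edge covers its end. Let $\mathrm{opt}(c)$ be the minimum cost of a perfect matching. Let $\delta(S)$ be the set of edges and half-edges with exactly one end in $S$. A function applied to a set denotes a sum, and $a_+=\max(a,0)$.

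We measure a change $d$ of the costs by
$$\|d\|=\max_{M\text{ a matching}}\ \sum_{e\in M}|d(e)|.$$
Thus $|\mathrm{opt}(c)-\mathrm{opt}(c')|\le\|c-c'\|$. A *cover* of $d$ is a function $\eta\ge0$ on the vertices such that $|d(e)|$ is at most the sum of $\eta$ over the ends of $e$.

**Lemma 2.1.** *Every cover has $\eta(V)\ge\|d\|$. For integral $d$, an integral cover with $\eta(V)\le2\|d\|$ can be found in $O(m\log n)$ time.*

*Proof.* For the first claim, sum over a matching. For the second, build a greedy matching in decreasing order of $|d|$, and give each end of a chosen edge $e$ the value $|d(e)|$. ∎

We prepare the input in two steps.

1. Replace each vertex of large degree by a zero-cost path $v_0u_1v_1\cdots u_jv_j$, and distribute its edges among the $v_i$. A perfect matching matches exactly one $v_i$ outside the path. This gives an equivalent instance with $n_0=O(n)$ vertices and maximum degree $\Delta=O(m/n)$.
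2. Give every vertex a half-edge of cost $n_0N+1$. A perfect matching now exists, and an optimal one uses these half-edges only if the input has no perfect matching.

For MWM, give every input vertex a half-edge of cost zero before these steps.

From now on $n\le n_0$ bounds the number of vertices of the current subproblem. We put $\Lambda=\lceil\log_2n_0\rceil$, and $\tilde O$ hides powers of $\Lambda$. We fix a large constant $C$ and assume $n_0\ge C$. The constants in our error bounds do not depend on $C$.

### 2.1 Blossoms

A single vertex is a *trivial blossom*. A nontrivial blossom is the union of an odd number, at least three, of disjoint blossoms, called its *children*, which are joined cyclically by its *cycle edges*. We keep a laminar family $\Omega$ of blossoms that includes all trivial ones. Its maximal members are the *roots*.

By induction, for any vertex $v$ of a blossom $B$, the cycle edges inside $B$ contain a perfect matching of $B-v$. So a matching on the roots extends to a matching of the graph with exactly $(|B|-1)/2$ ordinary edges inside each $B\in\Omega$.

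### 2.2 Running times of known subroutines

An integral maximum flow in a network with $a$ arcs and polynomially bounded integer capacities can be found deterministically in $a^{1+o(1)}$ time [4].

Dynamic trees [1, 19] support the following in polylogarithmic time: linking and cutting, adding flow along a path, and computing sums, extrema and marked vertices on a path or on one side of an edge.

## 3 The Weighted Matching Algorithm

### 3.1 Dual variables

Every $B\in\Omega$ has an integer dual $y(B)$. The *slack* of $e$ is
$$c(e)-\sum_{B:\,e\in\delta(B)}y(B).$$
A *state for $c$* consists of $\Omega$, $y$ and a matching on the roots that satisfy the following.

**Property 1.** (Complementary Slackness)

1. $y(B)\ge0$ for every nontrivial $B$.
2. Every slack is nonnegative.
3. Matching edges and cycle edges have slack zero.

Unmatched roots are *free*, and a state without free roots is *perfect*. The *gap* of a state is $\mathrm{opt}(c)-y(\Omega)$.

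**Lemma 3.1.** *Conditions 1 and 2 imply $y(\Omega)\le\mathrm{opt}(c)$. A perfect state yields a perfect matching of cost $y(\Omega)$.*

*Proof.* Every perfect matching meets $\delta(B)$ at least once, and exactly once if $B$ is trivial. The matching of a perfect state has zero slack and meets every $\delta(B)$ exactly once. ∎

**Lemma 3.2.** (Edmonds' search [10, 12]) *Suppose the costs are even and a perfect matching exists. A state with $K$ free roots can be made perfect in $\tilde O(Kn\Delta)$ time.*

This is the usual search from one free root at a time. A search ends when an outer vertex has a tight half-edge, or a tight edge to another root that is free or matched by a half-edge. The duals stay integral, because $\sum_{B\ni v}y(B)$ has the same parity for all vertices $v$ of the search tree.

### 3.2 The balanced search

Let $\Gamma=Cn\Lambda^2$. The following lemma is the heart of the paper. We prove its guarantees in Section 3.4 and its time bound in Section 3.5.

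**Lemma 3.3.** *Given a state for $c$ with $K\ge1$ free roots and gap at most $2\Gamma$, the procedure Search returns integer costs $c'$ and a state for $c'$ with at most $K/2$ free roots, such that:*

1. *$\|c'-c\|=O(n\Lambda)$, and $y(\Omega)$ has decreased by at most $O(n\Lambda)$.*
2. *The duals have changed in at most $18\Gamma/K$ steps. Each step changes only the duals of roots, each by at most one.*

*The expected time is $n_0^{o(1)}\,n\Delta\,(n/K)^{11/12}$.*

The parameters of the search are
$$Q=\lceil(n/K)^{1/12}\rceil,\quad H=8Q^3,\quad F=QH,\quad T=(2Q+3)H,\quad U=\lceil4nT/K\rceil.$$
A free root is represented by $U$ units of mass, so there are $KU=O(nQH)$ units in all. The *levels* are $F,F+H,\dots,T$.

**The ledger.** Each root is *outer*, *inner* or *idle*. Idle roots are matched, either in pairs by an edge or singly by a half-edge. Each edge between an outer and an inner root has an integer $x(e)\ge0$, and is a *support edge* if $x(e)>0$. Each vertex has an integer mass $s(v)\ge0$, which is zero outside the outer roots.

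**Property 2.**

1. $x(\delta(A))=U$ for inner $A$, and $x(\delta(B))+s(B)=U$ for outer $B$.
2. The support edges form a forest on the outer and inner roots, and each has $x(e)<U$.

If $x(e)$ ever reaches $U$, the two roots of $e$ form a component without mass, and we make them an idle pair. Consequently inner roots have degree at least two in the forest. Every leaf is outer and has positive mass, so there is mass on both sides of every support edge.

Let $k$ be the number of outer roots minus the number of inner roots. Initially the free roots are outer, each with mass $U$ on one vertex, and all other roots are idle. Thus initially $k=K$.

An edge is *kept* if it is a support edge, a cycle edge, or the matching edge of an idle root. It is *usable* if it is kept or has slack at most zero. Only usable edges will become kept. Conditions 2 and 3 of Property 1 may fail during the search, and are restored at the end.

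A vertex becomes *anchored* when its mass reaches $F$, and remains so until its mass falls below $F/2$. Put $\bar s(v)=\min(\max(s(v),F),T)$.

**Balancing.** The search runs in rounds, and each round begins with *Balance*. At that moment every usable edge that leaves a root from an anchored vertex will enter an inner or paired idle root.

Form a network on the anchored vertices and the roots of the forest. Join each anchored vertex to its root in both directions, with infinite capacity. For each usable edge $e$ from an anchored vertex of $B$ to an inner root $A$, add an arc $B\to A$ of infinite capacity and an arc $A\to B$ of capacity $x(e)$. Flow on these arcs raises and lowers $x(e)$, respectively.

Let $h$ be the median of the midpoints between consecutive levels. Give each anchored $v$ supply $(s(v)-h)_+$ and demand $(h-s(v))_+$. Route a maximum flow and update $x$ and $s$. Let $Z$ be the set reachable in the residual network from the unused supply. Recurse on $Z$ with the levels above $h$, and on its complement with the levels below $h$. When one level remains, assign it to the roots of the subproblem. This is the standard decomposition method for balanced flows, as in [11].

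Finally, cancel cycles in the support by alternately raising and lowering $x$, and assign level $T$ to all idle roots. The *reference* $r(v)$ is the level assigned to the root of $v$. It is fixed for the round. "The start of the round" means the moment at which Balance ends.

**Lemma 3.4.** *At the start of a round, every anchored $v$ has $|\bar s(v)-r(v)|\le H/2$. Every usable edge $vu$ from such a vertex to another root has $r(v)\le r(u)$, with equality on support edges.*

*Proof.* After a flow computation, anchored vertices in $Z$ have mass at least $h$, and the others have mass at most $h$. The recursive calls preserve these inequalities. No residual arc leaves $Z$. So an edge of the network that is separated by $Z$ has its inner end in $Z$ and has $x(e)=0$, and it is not used again. Edges to idle roots have $r(u)=T$. ∎

**Definition 3.5.** A vertex is *settled* if it has been anchored since the start of the round, and its root has less than twice the size it had then. An edge $vu$ between different roots, with $v$ settled, is *rigid* if it was usable at the start of the round and $u$ has not been anchored at any dual step of the round. Before the first round, no vertex is settled.

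Two settled vertices of one root were in the same root at the start of the round, since each of their former roots makes up more than half of the present one. So they have the same reference.

The *label* of an unsettled vertex is $\lambda(v)=\bar s(v)$. For a settled vertex, put $t=\bar s(v)-r(v)$ and
$$\lambda(v)=r(v)+\operatorname{sgn}(t)\,\min\{|t|,\ (4|t|-3H)_+\}.$$
In both cases the label is nondecreasing in $s(v)$, changes by at most 4 per unit of mass, and equals $s(v)$ whenever $s(v)$ is a level.

A settled vertex is *steady* if $\lambda(v)=r(v)$. By Lemma 3.4, a settled vertex that is not steady has gained or lost more than $H/4$ units since the start of the round.

For an edge $e=vu$ with outer end $v$, define
$$\beta(e)=\begin{cases}r(u)-r(v)&\text{if $e$ is rigid,}\\ T&\text{if $v$ is settled and $e$ is not rigid,}\\0&\text{if $v$ is unsettled.}\end{cases}$$
Thus $0\le\beta(e)\le T$.

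**Draining.** To *drain* an outer root $B$, repeat the following *pull* until $B$ has no support edge.

1. Choose a target vertex of positive mass outside $B$, in the same tree.
2. Follow the forest path from $B$ to the target. Let $w$ be the first end of a path edge that is outside $B$ and has positive mass. If there is none, let $w$ be the target.
3. Along the path from $B$ to the root of $w$, alternately subtract and add one unit of $x$. Move one unit of mass from $w$ to a vertex of $B$.

A drain takes at most $U$ pulls and preserves Property 2. In each pull, only the first and last changed edges can have a settled end. When a drained root becomes idle, we discard its mass.

**Local operations.** There are three operations. Dissolve takes priority over the other two.

- **Dissolve.** This applies to a nontrivial idle or inner root $A$ with $y(A)=0$, and removes $A$ from $\Omega$.

  If $A$ is idle, one child inherits its matching edge, and the other children are paired along the cycle. If $A$ is inner, the children entered by support edges cut the cycle into arcs. An odd number of these arcs have odd length.

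  * Suppose exactly one arc is odd. Pair its interior children as idle roots. The remaining children form a path of even length, with the entered children at even positions. Make the children at even positions inner and the others outer. Give the two path edges at an outer child the values $U-P$ (left) and $P$ (right), where $P$ is the total $x$ entering the path to its left. Since $0<P<U$, Property 2 holds.
  * Otherwise, choose three entered children that cut the cycle into three odd arcs, and one support edge at each. Delete all support edges of $A$, adding their values to the masses of their outer ends. The three chosen outer roots now lie in different trees. Drain them, match them by the chosen edges, and pair the remaining children. All these roots become idle.

- **Bridge.** This applies to a usable edge $e\in\delta(B)$ at an anchored vertex of an outer root $B$, in the following cases.

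  * If $e$ is a half-edge, or enters a root matched by a half-edge, drain $B$ and match it by $e$. In the second situation $e$ replaces the half-edge.
  * If $e$ enters an outer root $B'$ of another tree, drain $B$ and $B'$ and pair them by $e$.
  * Suppose $e$ enters an outer root $B'$ of the same tree, and an inner root $A$ on the path between them has a third support edge $f$. Drain $B$ and then $B'$, choosing targets beyond $f$ as long as the root being drained is in the tree of $A$. Then pair $B$ and $B'$ by $e$. This is possible because $x(f)$ never decreases, and the pulls for $B$ leave the path from $A$ to $B'$ unchanged.
  * If $e$ enters an outer root of the same tree and all inner roots on the path have degree two, contract the path and $e$ into a new outer blossom with dual zero. Summing the equations along the path gives Property 2 for it.

- **Push.** This moves one unit of mass from an anchored vertex $v$ to a vertex $w$, in one of two ways.

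  * The vertices $v$ and $w$ lie in the same root. The push is *fine* if both are settled.
  * A usable edge $e$ joins $v$ to an inner or paired idle root $A$, and a support or matching edge $f$ joins $A$ to $w$. If $A$ is idle, first make it inner, make its partner outer, and set $x(f)=U$. Then raise $x(e)$ and lower $x(f)$ by one. If this creates a support cycle, cancel it in a direction that does not increase $\sum_g\beta(g)x(g)$. The push is *fine* if $e$ and $f$ are rigid.

  Other pushes are *coarse*. A fine push applies when $\lambda(v)-\lambda(w)>4$, and a coarse push applies when $\lambda(v)-\lambda(w)>H$.

Every operation that drains a root lowers $k$ by one or two, and we call it an *augmentation*. Nothing else changes $k$.

**Dual steps.** A dual step is taken only when no local operation applies. An outer root takes the label of a steady vertex in it if there is one, otherwise of a settled vertex, and otherwise of any vertex. The label of an inner root $A$ is the maximum of:

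- the least label of an outer end of a support edge of $A$;
- $\lambda(v)$, over usable rigid edges from steady vertices $v$ to $A$;
- $\lambda(v)-4$, over all usable rigid edges from vertices $v$ to $A$.

Choose $\theta$ uniformly from the $QH$ integers in $[F+2H,\,T-H)$. An outer or inner root *moves* if its label exceeds $\theta$. Add one to the dual of each moving outer root, and subtract one from the dual of each moving inner root. Since Dissolve does not apply, nontrivial blossoms keep nonnegative duals.

> **One attempt of Search**
>
> 1. Initialize the ledger, and apply local operations until none applies.
> 2. Repeat the following round. Run Balance and then take $Q$ dual steps. After Balance and after each step, apply local operations until none applies.
> 3. Stop as soon as an operation leaves $k\le K/2$. Give up if this has not happened within $\lceil17\Gamma/K\rceil$ steps.
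> 4. Root each tree at an outer root, and match every inner root to one of its children. Exactly $k$ roots remain free.
> 5. Define $c'$ by adjusting the cost of every kept edge, and of every edge with negative slack, so that its slack is zero.

Search accepts an attempt if it meets the bounds of Lemma 3.3(1), where the norm is estimated by Lemma 2.1. Otherwise it starts again from its input.

### 3.3 The main procedure

We define procedures $\mathit{Solve}_j$ for $j=0,1,2$. Each returns a perfect state for slightly perturbed costs. $\mathit{Solve}_0$ rounds the costs down to even numbers and applies Lemma 3.2 to the empty matching, with sufficiently negative vertex duals.

For $j\ge1$, put $K^*=n^{11/23}$ and $\tau=\lceil288n/K^*\rceil$. A blossom is *small* if it has at most $\tau$ vertices, and *large* otherwise. Let $c_i=\lfloor c/2^i\rfloor$, and let $I\ge1$ be least with $2^I>\max|c|$.

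Between scales we keep vertex potentials $p$ and a partition of the vertices into *parts* of size at most $\tau$. The *reduced cost* of an edge is its cost minus the potentials of its ends. Initially $p\equiv-1$ and the parts are singletons. For $i=I,\dots,1$, run the following steps.

- **Initialization.** For each part, take the ordinary edges inside it with their reduced costs under $c_i$, add a zero-cost half-edge at every vertex, and call $\mathit{Solve}_{j-1}$. Let $\xi(v)$ be the perturbed cost of the added half-edge at $v$. Combine the resulting states and remove the added half-edges, so that the roots they matched become free. Add $p$ back to the costs and to the duals of the trivial blossoms. Give every edge or half-edge that was in no subproblem the cost $c_i$ plus the sum of $|\xi|$ over its ends.

- **Search.** While there are more than $K^*$ free roots, run Search. Let $c'$ be the resulting costs.

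- **Liquidation.** Skip this step if $i=1$. Delete one vertex of each free root from the graph. The new parts are the remaining vertices of the maximal small blossoms. Compute a cover $\eta$ of $c'-c_i$ by Lemma 2.1, and set
$$q(v)=\sum_{B\ni v,\ B\text{ small}}y(B),\qquad p(v)=2\,(q(v)-\eta(v)).$$

**Finalization.** After the last scale, double the costs and the duals. Restore all deleted vertices as free roots, with cost $2c_1$ on their edges and with duals low enough for feasibility. Apply Lemma 3.2.

### 3.4 Correctness

The first three lemmas concern one attempt of Search. They hold for every outcome of its random choices.

**Lemma 3.6.** *Vertices become anchored $O(n)$ times in total. There are $O(n\Lambda)$ pairs of a vertex and a round such that the vertex is anchored but unsettled at some time in the round.*

*Proof.* Neither a push nor Balance lowers a mass to below $F$. So before a vertex loses its anchor, pulls and discards must remove at least $F/2$ units from it. There are at most $K$ augmentations, and they remove $O(KU)=O(nF)$ units altogether. This proves the first claim.

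For a pair as in the second claim, either the vertex becomes anchored during the round, or its root doubles in size while it stays anchored. The root of an anchored vertex is outer and can only grow. It therefore doubles at most $\Lambda$ times before the anchor is lost. ∎

**Lemma 3.7.** *There are $O(nQ^2H)$ coarse pushes and $O(nQ^3H^2)$ fine pushes. In round $j$, let $a_j$ be the largest number of vertices that are simultaneously settled but not steady. Let $b_j$ be the largest total of $x$ on nonrigid edges with a settled end. Then*
$$\sum_ja_j=O(nQ^3),\qquad\sum_jb_j=O(nQ^2H).$$

*Proof.* Consider the energy
$$E=\sum_v\ \sum_{\text{levels }h}(s(v)-h)_+ .$$
Initially $E=O(KUQ)=O(nQ^2H)$, and all augmentations together add $O(KUQ)$. Balance only moves units from vertices above a midpoint to vertices below it, so it does not increase $E$.

A push from $v$ to $w$ could increase the term of level $h$ only if $s(v)\le h\le s(w)$. This would give $\lambda(v)\le h\le\lambda(w)$, so no push increases any term. In a coarse push, some level lies strictly between $\lambda(w)$ and $\lambda(v)$. It then lies strictly between $s(w)$ and $s(v)$, and its term drops by one. This bounds the number of coarse pushes.

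Now fix a round, and let $s_0(v)$ be the mass at its start. For a settled $v$, write $\lambda_v(i)$ for its label when its mass is $i$. Let $f_v(i)$ be the odd multiple of $H/2$ nearest to $\lambda_v(i)$, with ties broken upward if $i>s_0(v)$ and downward otherwise. Put $\pi_v=\lambda_v+f_v$, and define $\psi_v$ by
$$\psi_v(s_0(v))=0,\qquad\psi_v(i)-\psi_v(i-1)=\pi_v(i)-2r(v).$$
Since $\lambda_v(s_0(v))=r(v)$, this difference is at least $H/2$ for $i>s_0(v)$, and at most $-H/2$ otherwise. Hence
$$\psi_v(s(v))\ge\tfrac H2\,|s(v)-s_0(v)|.\tag{1}$$
The potential
$$\Psi=\sum_{v\text{ settled}}\psi_v(s(v))+2\sum_e\beta(e)x(e)$$
is a sum of nonnegative terms. By Lemma 3.4 it is zero at the start of the round.

Consider a fine push from $v$ to $w$. If it takes place inside a root, then $r(v)=r(w)$. Suppose instead that it passes through a root $A$. Then $A$ is trivial or has positive dual. If $A$ had been created in this round, it would have moved as an outer root at some dual step. At that step all its vertices had labels above $F+H$, and so were anchored. This contradicts rigidity. So $A$ existed at the start of the round, and $r$ is constant on it.

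In both cases the references cancel, and the push changes $\Psi$ by
$$\pi_w(s(w)+1)-\pi_v(s(v)).$$
The push condition gives $\lambda_w(s(w)+1)<\lambda_v(s(v))$. Then $f_w(s(w)+1)\le f_v(s(v))$, however the ties are broken. So every fine push lowers $\Psi$ by at least one.

A coarse push or a pull raises $\Psi$ by $O(T)$. So does each unit of mass added in the second inner case of Dissolve. Nothing else raises $\Psi$:

- Cycles are cancelled in a direction that does not raise it.
- The support edges created by Dissolve, and the matching edge of an idle pair, have no settled end.
- Contractions, and vertices becoming unsettled, only remove terms.
- An edge at a settled vertex loses rigidity only when both its ends are outer, and then $x(e)=0$.

Over all rounds, the increases of $\Psi$ therefore total $O(nQ^2HT)=O(nQ^3H^2)$. This bounds the number of fine pushes. By (1), a settled vertex that is not steady contributes at least $H^2/8$ to $\Psi$. Each unit counted in $b_j$ contributes $2T$. The two sums follow. ∎

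Say that an edge *drifts* in a dual step if it is usable and its slack decreases, or if it is kept and its slack increases.

**Lemma 3.8.** *A drifting edge joins an anchored vertex $v$ to an inner root, and $|\theta-\lambda(v)|\le H$. If the edge is rigid, then $v$ is not steady and $|\theta-\lambda(v)|\le4$.*

*Proof.* No push applies. So if $v$ lies in an outer root $B$, then $|\lambda(B)-\lambda(v)|$ is at most $H$. It is at most 4 if $v$ is settled, and zero if $v$ is steady.

Suppose the slack decreases. Then some end $v$ lies in a moving outer root $B$ that the edge leaves. We have $\lambda(v)>F+H$, so $v$ is anchored. Since Bridge does not apply, the edge enters an inner or paired idle root $A$. An idle root would admit a push, so $A$ is inner, and
$$\lambda(B)>\theta\ge\lambda(A).$$
Since no push through $A$ applies, $\lambda(A)\ge\lambda(v)-H$. For a rigid edge, the definition of $\lambda(A)$ gives $\lambda(A)\ge\lambda(v)-4$, and gives $\lambda(A)\ge\lambda(v)$ if $v$ is steady. These inequalities prove the claims.

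Suppose a kept edge gains slack. It must be a support edge from a vertex $v$ of an outer root $B$ to an inner root $A$, with
$$\lambda(A)>\theta\ge\lambda(B).$$
Since no push applies, $\lambda(A)\le\lambda(v)+H$. In particular $\lambda(v)>F$, so $v$ is anchored. If the edge is rigid, every usable rigid edge into $A$ comes from a vertex of label at most $\lambda(v)+4$, so $\lambda(A)\le\lambda(v)+4$. If $v$ is also steady, then $\lambda(A)\le\lambda(v)$, because steady labels are multiples of $H>4$. The claims follow again. ∎

*Proof of Lemma 3.3, apart from the time bound.* Part 2 holds by construction. We show that an attempt stops in time and satisfies part 1 with probability at least $1/2$.

*Charges.* Charge a vertex $v$ in a dual step in either of two situations:

- $v$ is anchored and unsettled, and $|\theta-\lambda(v)|\le H$;
- $v$ is settled and not steady, and $|\theta-\lambda(v)|\le4$.

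Let $\gamma(v)$ be the total charge of $v$. Given the past, the two conditions on $\theta$ have probability at most $3/Q$ and $9/(QH)$. A round has $Q$ steps, so Lemmas 3.6 and 3.7 give
$$\mathbf E\,\gamma(V)=O(n\Lambda)+O(nQ^3/H)=O(n\Lambda).$$

Let $X$ be the maximum, over all vertices $v$ and all rounds, of the number of steps of the round with $|\theta-\lambda(v)|\le H$. For one vertex and one round, this number reaches $t$ with probability at most $\binom Qt(3/Q)^t\le3^t/t!$. By Markov's inequality and a union bound, with probability at least $1/2$ we have both $\gamma(V)=O(n\Lambda)$ and $X=O(\Lambda)$. Assume that both hold.

*The costs.* At any time, consider a usable edge $vu$, and the maximal period up to that time during which it has been usable. The period begins with slack $0$ or $-1$. During the period, the slack falls only by drift, and it rises above zero only by drift.

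By Lemma 3.8, each drift is charged to an end of the edge, unless the edge is nonrigid and has a settled end, say $v$. In that case the edge was unusable earlier in the same round. Indeed, either it was unusable at the start of the round, or at an earlier step $u$ and $v$ were anchored in different roots while Bridge did not apply. So uncharged drifts occur only in the round in which the period begins, and there are at most $2X$ of them.

The slack of the edge therefore has magnitude at most $1+2X+\gamma(u)+\gamma(v)$. Usable half-edges have slack zero. Thus at every time, the costs $c'$ defined by step 5 satisfy $\|c'-c\|=O(n\Lambda)$.

*The objective.* In a dual step, let $k^-$ be the number of nonmoving outer roots minus the number of nonmoving inner roots. The step raises $y(\Omega)$ by $k-k^-$. A vertex of mass at least $T$ has label $T$, so its root moves. Hence the nonmoving roots hold mass at most $nT$. Summing Property 2 over them gives
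$$Uk^-\le nT+x_{\rm out},$$
where $x_{\rm out}$ is the total $x$ on support edges that gain slack. Since $k>K/2$, the step raises $y(\Omega)$ by at least $K/4-x_{\rm out}/U$.

A charged vertex carries at most $U$ units of $x$. The remaining edges of $x_{\rm out}$ are counted in $b_j$. Over all steps,
$$\sum x_{\rm out}/U\le\gamma(V)+\frac QU\sum_jb_j=O(n\Lambda+KQ^2)=O(n\Lambda).$$
So $t$ steps raise $y(\Omega)$ by at least $tK/4-O(n\Lambda)$. By Lemma 3.1 applied to $c'$, they raise it by at most $2\Gamma+O(n\Lambda)$. For large $C$ this forces $t<17\Gamma/K$. The attempt therefore stops in time and satisfies part 1. ∎

**Lemma 3.9.** (Correctness) *For $j\le2$, $\mathit{Solve}_j$ returns a perfect state for costs $\tilde c$ with $\|\tilde c-c\|=O(n\Lambda^2)$.*

*Proof.* This is clear for $j=0$. For $j\ge1$, define
$$\mathrm{val}(c,p)=p(V)+\sum_{\text{parts }P}\nu(P),$$
where $\nu(P)$ is the minimum reduced cost of a matching, not necessarily perfect, of ordinary edges inside $P$. We claim that at the start of scale $i$:

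(a) Half-edges, and edges between different parts, have nonnegative reduced cost.

(b) The current graph has a perfect matching, and $\mathrm{opt}(c_i)\le\mathrm{val}(c_i,p)+\Gamma$.

Both hold for $i=I$, since $c_I$ takes values in $\{-1,0\}$.

Assume them for scale $i$. In the solution of a part, the duals of the blossoms containing $v$ sum to at most $\xi(v)$. By (a), Initialization therefore produces a state. By induction on $j$, its costs are within $O(n\Lambda^2)$ of $c_i$, and its objective is at least $\mathrm{val}(c_i,p)-O(n\Lambda^2)$.

There are at most $\Lambda$ calls to Search. Each changes the costs by $O(n\Lambda)$ and raises the gap by $O(n\Lambda)$. For large $C$ the gap stays below $2\Gamma$, as Lemma 3.3 requires. Moreover $\|c'-c_i\|=O(n\Lambda^2)$.

Initialization creates only small blossoms. The searches take at most $36\Gamma/K^*$ steps in all, and each step has at most $n/\tau$ large roots. Hence
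$$\sum_{B\text{ large}}y(B)\le\frac n\tau\cdot\frac{36\Gamma}{K^*}\le\frac\Gamma8 .$$

Let $V'$ be the vertex set after Liquidation, and extend the matching on the roots to a perfect matching $M$ of $V'$. It has zero slack, and at most one of its edges leaves any blossom. So
$$c'(M)\le q(V')-\sum_{B\text{ small}}y(B)(|B|-1)+\Gamma/8 .$$
With costs $c'$ and potentials $q$, the reduced cost of an edge $uv$ is at least $-2\sum y(B)$, where the sum is over the small blossoms containing both $u$ and $v$. The reduced cost of a half-edge is nonnegative. So (a) holds for $c'$, $q$ and the new parts. A matching has at most $(|B|-1)/2$ ordinary edges inside $B$, so also $c'(M)\le\mathrm{val}(c',q)+\Gamma/8$.

Finally, $2c_i\le c_{i-1}\le2c_i+1$. So the reduced costs under $(c_{i-1},p)$ are at least twice those under $(c',q)$. This gives (a) for the next scale, and
$$\mathrm{val}(c_{i-1},p)\ge2\,\mathrm{val}(c',q)-2\eta(V),\qquad c_{i-1}(M)\le2c'(M)+2\eta(V)+n .$$
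Thus $c_{i-1}(M)-\mathrm{val}(c_{i-1},p)\le\Gamma/4+O(n\Lambda^2)\le\Gamma$, which is (b).

After the last scale $\|c'-c_1\|=O(n\Lambda^2)$, and $\|2c_1-c\|\le n$. So Finalization returns a state as claimed. ∎

### 3.5 Running time

**Lemma 3.10.** *An attempt of Search takes $n_0^{o(1)}n\Delta$ time per round, plus $\tilde O(n\Delta Q^{11})$ time in total.*

*Proof.* Balance has $O(\log(Q+1))$ levels of recursion, and the flow problems on one level are disjoint. Dynamic trees cancel its cycles in $\tilde O(n\Delta)$ time. It remains to count and implement the other work.

*Counting events.* There are $O(nQ^3H^2)=O(nQ^9)$ pushes and $O(nQH)$ pulls.

We claim that the dissolved inner blossoms have $O(n)$ children in total. This is clear for the blossoms of the input. Any other such blossom lay inside, or was, a moving outer root at some step. This is because only idle roots that are trivial or have positive dual become inner. So all its vertices were anchored during its lifetime, and all have lost their anchors when it is dissolved.

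Represent each blossom by the representative vertex of its first child, and charge the representatives of its other children. Two blossoms that exist at the same time never charge the same vertex. Each charge therefore corresponds to a distinct loss of an anchor, and Lemma 3.6 proves the claim.

After initialization, roots enter the forest only by pushes and Dissolve, apart from contractions, which reduce their number. This bounds the total size of all contractions, and the number of roots that leave the forest. Dissolving an idle blossom is paid for by its creation. Balance increases the number of support edges by at most $K$, since the forest has at most $K$ trees. This adds $O(\Gamma)$ possible deletions over all rounds.

Call each push, pull, child of a created or dissolved blossom, change of role, and insertion or deletion of a support edge an *event*. Outside Balance there are $\tilde O(nQ^9)$ events.

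*Performing operations.* All but one cycle edge of each blossom together form a spanning tree of each root. We keep one dynamic forest on these edges, and a second that also contains the support edges. The first gives the root of a vertex and the extreme keys stored in a root. The second performs pulls and cycle cancellations. A change at one vertex updates the data of at most $\Delta$ edges.

The value of a support edge is congruent modulo $U$ to the mass on its inner side. So Dissolve can compute the new values without listing the entering edges. In Bridge we walk along the path until we reach its end or an inner root of degree at least three. The roots we pass are then contracted or become idle, which pays for the walk. Each event thus costs $\tilde O(\Delta)$.

*Finding operations.* Call a vertex *quiet* if it has been steady throughout the round. Its root has then moved exactly in the steps with $\theta<r(v)$. A *piece* is a maximal surviving blossom among those that existed at the start of the round. Every root is a union of pieces, and the sum $\sum_{B\ni u}y(B)$ has changed by the same amount for all vertices $u$ of a piece.

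A piece becomes *busy* for the rest of the round when either of the following happens:

- It takes part in an event, other than by a change of a positive $x$ to another positive value.
- It contains or is adjacent to a vertex that becomes anchored or ceases to be quiet.

By the event count and Lemma 3.6, there are $\tilde O(n\Delta Q^9)$ busy pieces over all rounds.

A piece that is not busy is a root that follows a fixed rule. If it contains a quiet vertex, or has a support edge to one, it moves exactly when $\theta$ is below its reference. Otherwise it never moves. One counter per level therefore represents all these duals. The slack of an edge from a quiet vertex to such a piece is monotone, and its change depends only on the roles and rules of the two ends.

We keep these edges in $O(Q^2)$ lists sorted by initial slack, and test each one when it becomes usable. We treat half-edges at quiet vertices, and inner duals that reach zero, in the same way. With a full scan at the start of the round, this costs $\tilde O(n\Delta+Q^3)$ per round.

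For busy pieces we update the duals explicitly. After each step we also rescan the edges of all anchored vertices that are not quiet. Support edges are stored explicitly. The only information still missing for a busy piece is the largest label of a quiet vertex joined to it by an edge of slack at most zero, separately for rigid and nonrigid edges.

To obtain it, order the vertices at the start of the round so that every blossom is an interval. Divide the edges $vu$ with $v$ quiet into $O(Q)$ groups, by $r(v)$ and by rigidity. Store each group in a range-minimum tree, indexed by the position of $u$ and keyed by initial slack. Within one group, all edges that enter a given piece from other roots have changed slack by the same amount. So $O(Q)$ range queries give the missing information. An edge found to be internal to a root is deleted from the tree, since it stays internal while $v$ is quiet.

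We repeat these queries when the piece becomes busy, after each step, and when an edge entering the piece leaves its group. The answers and the explicit edges are stored as keys in the first dynamic forest. Comparing extreme keys then gives the label of a root and finds any applicable operation. We make this comparison whenever the keys or the role of a root change.

The cost is $\tilde O(Q^2)$ per busy piece per round and $\tilde O(\Delta Q)$ per event, for a total of $\tilde O(n\Delta Q^{11})$. ∎

An attempt has $\tilde O(n/(KQ)+1)$ rounds, and the expected number of attempts is at most two. Since $Q=\lceil(n/K)^{1/12}\rceil$, Lemma 3.10 gives the time bound of Lemma 3.3.

*Proof of Theorem 1.1.* Let $D=O(n_0\Lambda^2)$ be an integer bound on the error in Lemma 3.9. Multiply the costs by $2D+1$ and run $\mathit{Solve}_2$. The resulting matching is optimal for the perturbed costs, so it is within $2D$ of optimal for the multiplied costs. It is therefore optimal.

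We check the size of the numbers. In the solution of a part, put $Y(v)=\sum_{B\ni v}y(B)$. Then $Y(v)\le\xi(v)$, and
$$\sum_vY(v)-\sum_By(B)(|B|-1)$$
equals the cost of a matching. So every dual is bounded in magnitude by a polynomial in $n_0$ times the largest perturbed cost. A scale therefore lengthens the numbers by $O(\Lambda)$ bits. The recursion has depth two, so all numbers have $\tilde O(b)$ bits, where $b=\log(n_0N)$. They fit in $\tilde O(1)$ words.

In one scale of a subproblem on $n$ vertices, every search has $K>n^{11/23}$. The searches of the scale take expected time
$$n_0^{o(1)}\,n\Delta\,\bigl(n^{12/23}\bigr)^{11/12}=n_0^{o(1)}\,n\Delta\cdot n^{11/23}.$$
Each scale contributes at most $n^{11/23}$ free roots to Finalization, and by Lemma 3.2 these cost no more.

In $\mathit{Solve}_1$, the calls to $\mathit{Solve}_0$ cost $\tilde O(n\Delta\cdot n^{12/23})$ per scale. So $\mathit{Solve}_1$ takes expected time $n_0^{o(1)}n\Delta\cdot n^{12/23}\,b$. In $\mathit{Solve}_2$ the parts have $O(n_0^{12/23})$ vertices, so its calls to $\mathit{Solve}_1$ cost $n_0\Delta\cdot n_0^{144/529+o(1)}\,b$ per scale.

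There are $O(b)$ scales, $n_0\Delta=O(m)$, and $144/529<0.28$. The bound follows. ∎
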